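# A Sharp Threshold for the Strong Identifiability of Multinomial Mixtures with Many Categories

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of overfitted mixture models rests on second-order strong identifiability. Manole and Khalili gave the sufficient condition $3K-1\le M$ for mixtures of $K$ multinomial distributions with $M$ trials. We ask how many components a *typical* multinomial mixture can have when $M\ge4$ is fixed and the number $d+1$ of categories grows. For atoms drawn at random from an ellipsoidal surface in the simplex, we show that strong identifiability at the atoms, in its positive semidefinite form, has a sharp threshold at
$$K\sim\frac{M}{5M-4}\cdot\frac{d^{M-1}}{M!}.$$
Below the threshold, the usual local bound of the squared Wasserstein distance by the Hellinger distance holds. Above it, the same mixture distribution is produced by other finite mixing measures whose atoms are arbitrarily close to the true ones. The threshold is at most one quarter of the value given by counting parameters.

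## 1. Introduction

Multinomial mixtures are a standard model for overdispersed counts, such as word counts in short documents. In many such applications there are few trials per observation, but many categories and many subpopulations.

Let $f(y;\theta)$ be the multinomial mass function with $M$ trials and $d+1$ categories, indexed by $\Theta=\{\theta\in(0,1)^d:\sum_l\theta_l<1\}$. A finite mixture has mass function
$$p_G(y)=\int f(y;\theta)\,dG(\theta),\qquad G=\sum_{j=1}^K\pi_j\delta_{\theta_j}.$$
When the order of the true mixing measure $G_0$ is unknown, one typically fits too many components. The resulting estimators are analyzed through the local inequality
$$h(p_G,p_{G_0})\ge c_0W_2^2(G,G_0),\tag{1.1}$$
which is derived from strong identifiability (Chen, 1995; Nguyen, 2013; Ho and Nguyen, 2016). To apply their Group-Sort-Fuse procedure to multinomial mixtures, Manole and Khalili (2021) gave the sufficient condition $3K-1\le M$. It does not involve $d$, and it allows a single component when $M=4$. We study how much is gained from a large number of categories when the atoms are in typical position.

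Several lines of work bear on this question. Results for arbitrary distinct atoms need $M$ to grow linearly with $K$ (Teicher, 1963; Vandermeulen and Scott, 2019; Do et al., 2025). For generic atoms, the theorem of Alexander and Hirschowitz (1995) gives *first-order* identifiability up to the parameter count $K\sim d^{M-1}/M!$. Below that count, generic $K$-atomic representations are unique (Chiantini et al., 2017). Neither result allows the competing measure to have extra atoms.

Extra atoms can be excluded by a polynomial with minima at the true ones. Sums of squares supply such polynomials only for $K=O(d^{\lfloor M/2\rfloor})$. Another route is linear independence of all derivatives up to order two, which forces $K=O(d^{M-2})$. Closest to our construction are the minimum-norm certificates of super-resolution (Duval and Peyré, 2015) and tensor decomposition (Li et al., 2015). Kivva and Potechin (2020) analyzed these for random third-order tensors with nearly $d^{3/2}$ components. Their certificates are global, whereas ours are local. We know of no earlier sharp threshold for either kind in this setting.

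Our contributions are as follows. We prove strong identifiability at random atoms up to the fraction $M/(5M-4)$ of the parameter count. We also prove a matching converse, which excludes every certificate and yields exact non-identifiability. Section 2 defines the condition, Section 3 states the results, and Section 4 discusses their limits. Proofs are in Supplements A–C.

**Notation.** We write $h$ for the Hellinger distance, $W_2$ for the quadratic Wasserstein distance, and $\mathbb S$ for the unit sphere of $\mathbb R^d$.

## 2. Strong Identifiability at a Configuration

**Definition 1.** Distinct points $\theta_1,\dots,\theta_K\in\Theta$ satisfy condition (SI+) if the identity
$$\sum_{j=1}^K\Big\{\zeta_jf(y;\theta_j)+\beta_j^\top\nabla f(y;\theta_j)+\operatorname{tr}\big(\Gamma_j\nabla^2f(y;\theta_j)\big)\Big\}=0\quad\text{for all }y,\tag{2.1}$$
with $\zeta_j\in\mathbb R$, $\beta_j\in\mathbb R^d$ and $\Gamma_j\succeq0$, forces all coefficients to vanish. They are *first-order identifiable* if this holds when every $\Gamma_j$ is fixed at zero.

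Condition (SI) of Manole and Khalili takes $\Gamma_j=\gamma_j\gamma_j^\top$ and is imposed at all configurations. Thus (SI+) implies (SI) at the given atoms. Higher ranks arise when a true atom is split among several fitted ones. Related sign-constrained conditions appear in Dacunha-Castelle and Gassiat (1999) and Rousseau and Mengersen (2011). The following consequence is standard.

**Proposition 1.** If the atoms of $G_0$ satisfy (SI+), there are $c_0,\delta>0$, depending on $G_0$, such that (1.1) holds for every mixing measure $G$ supported within distance $\delta$ of these atoms.

## 3. Asymptotic Study

### 3.1 Preliminaries

Fix $M\ge4$ and let $d\to\infty$. We assume the following.

**(A1)** $\theta_j=\theta_*+Bz_j$, where $z_1,\dots,z_K$ are independent and uniform on $\mathbb S$, the matrix $B$ is invertible, and $\theta_*+B\mathbb S\subset\Theta$.

**(A2)** $M!\,K/d^{M-1}\to\alpha\in(0,\infty)$.

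The functions $f(y;\cdot)$ span the polynomials of degree at most $M$. This space is invariant under affine maps, so $\theta_*$ and $B$ play no role in the proofs. Set
$$\alpha_M=\frac{M}{5M-4}.$$

### 3.2 Main Results

**Theorem 1.** Assume (A1)–(A2). With probability tending to one:

(i) if $\alpha<1$, the atoms are first-order identifiable;

(ii) if $\alpha<\alpha_M$, the atoms satisfy (SI+). Hence Proposition 1 applies for all positive mixing probabilities.

Beyond $\alpha_M$, inequality (1.1) fails with any exponent in place of 2.

**Theorem 2.** Assume (A1)–(A2) with $\alpha>\alpha_M$. With probability tending to one:

(i) every polynomial of degree at most $M$ which vanishes at each $z_j$, and whose restriction to $\mathbb S$ has a local minimum at each $z_j$, vanishes on $\mathbb S$;

(ii) for every $G_0=\sum_j\pi_j\delta_{\theta_j}$ with all $\pi_j>0$, and every $\delta>0$, there is a mixing measure $G$ with $p_G=p_{G_0}$ which shares no atom with $G_0$. It has at most $\binom{M+d}{M}$ atoms, all within distance $\delta$ of those of $G_0$.

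For four trials, the threshold is $d^3/96$, while first-order identifiability persists up to $d^3/24$.

### 3.3 Remarks

(I) **Worst-case atoms.** Condition (SI+) holds at all configurations if and only if $M\ge2K$. For sufficiency, test (2.1) on $\prod_i\|\theta-\theta_i\|^2$, and then on affine multiples of $\prod_{i\ne j}\|\theta-\theta_i\|^2$. For necessity, take collinear atoms and $M\le2K-1$. Hermite interpolation then expresses a second derivative along the line through values and first derivatives.

(II) **The constant.** We use the smallest spherical harmonic $T$ of degree $M$ having a critical point of height one at every $z_j$. In units of $\sqrt d\|T\|_{L^2}$, this height tends to $\sqrt{(1-\alpha)/\alpha}$. The condition $\alpha<\alpha_M$ says that it exceeds $2\sqrt{(M-1)/M}$, the threshold energy of the spherical $M$-spin model (Auffinger et al., 2013). This is only an analogy, since $T$ is not Gaussian.

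(III) **Atoms off the sphere.** For even $M$, Theorem 1 also holds for atoms $\theta_*+r_jBz_j\in\Theta$ with arbitrary $r_j>0$; see Supplement C.4. This covers the uniform law on a solid ellipsoid.

## 4. Conclusion and Discussion

We located the order at which a random multinomial mixture ceases to be locally identifiable against overfitted alternatives. For $\alpha_M<\alpha<1$, the exact-fitted model is regular, yet sufficiently overfitted models contain exact copies of $p_{G_0}$ with entirely different atoms.

Theorem 1 is local. It does not exclude equivalent mixing measures with distant atoms, so it does not by itself give consistency of an order estimator. We have also not determined the threshold for the rank-one condition (SI), which may be larger, nor proved Theorem 2 for other laws of the atoms.

# Supplementary Material

## Supplement A: Notation

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ do not depend on $d$. An event is *overwhelming* if it fails with probability $O(d^{-C})$ for every $C$. We write $X\prec Y$, or $X=O_\prec(Y)$, if $|X|\le d^{o(1)}Y$ on such an event. For polynomially bounded variables, the exceptional events contribute negligibly to expectations and, by Markov's inequality, to conditional expectations. We omit these contributions. Integration over $z_j$ alone is denoted $\mathbb E_j$, and a superscript $(j)$ means that $z_j$ is left out.

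The norm $\|\cdot\|$ is Euclidean for vectors, Frobenius for matrices and tensors, and that of $L^2(\mathbb S)$ for functions on $\mathbb S$. The positive part of a symmetric matrix is $X_+$. A *flattening* of a tensor is a matrix obtained by dividing its slots into rows and columns. We write $X[x^r]$ for the contraction of $r$ slots with $x$. The spherical gradient is $\nabla_{\mathbb S}$, and $P_z=I-zz^\top$.

Let $\mathcal H_k$ be the space of homogeneous harmonic polynomials of degree $k$. Put
$$\mathcal H=\bigoplus_{k=1}^M\mathcal H_k,\qquad \mathcal H_-=\bigoplus_{k=1}^{M-1}\mathcal H_k,\qquad N=\dim\mathcal H_M,\qquad m=M-2.$$
The components of $F\in\mathcal H$ are $F_k$ and $F_-$.

## Supplement B: Results from Other Papers

**B.1. Spherical harmonics** (Stein and Weiss, 1971). The spaces $\mathcal H_k$ are orthogonal, with dimensions asymptotic to $d^k/k!$. Every operator on $\mathcal H_k$ commuting with the orthogonal group is scalar. The formula
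$$F(x)=\nu_k\langle\hat F,x^{\otimes k}\rangle,\qquad \nu_k^2=d(d+2)\cdots(d+2k-2)/k!,$$
identifies $\mathcal H_k$ isometrically with the traceless symmetric tensors. Consequently, for $F\in\mathcal H_k$ and $z\in\mathbb S$,
$$\|\nabla^rF(z)\|\lesssim d^{k/2}\|F\|,\qquad\|\nabla^rF\|_{L^2}\lesssim d^{r/2}\|F\|.$$
Also $\|\nabla_{\mathbb S}F\|_{L^2}^2=k(k+d-2)\|F\|^2$, and spherical gradients of different degrees are orthogonal. For $\phi\in\mathcal H_{k-1}$, the function $(u^\top z)\phi(z)$ on $\mathbb S$ equals its $\mathcal H_k$ component plus $\partial_u\phi/(d+2k-4)$.

**B.2. Hypercontractivity** (Beckner, 1992; Janson, 1997). For Hilbert-valued polynomials of bounded degree, on $\mathbb S$ or on Gaussian space, all $L^q$ norms with $1\le q<\infty$ are equivalent, with dimension-free constants. Thus $\|Y\|\prec\|Y\|_{L^2}$. We also use Wick's product formula from Janson (1997).

**B.3. Matrix inequalities** (Tropp, 2011, 2012). Consider a $d_1\times d_2$ matrix martingale started at zero, with increments of operator norm at most $r$. The probability that its norm reaches $t$ while both predictable quadratic variations have norm at most $v$ is at most $(d_1+d_2)\exp\{-t^2/(2v+2rt/3)\}$ (Freedman).

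Consider a sum of independent positive semidefinite $d_1\times d_1$ matrices of norm at most $r$, whose mean has extreme eigenvalues $\mu_-\le\mu_+$. Then $\mathbb P(\lambda_{\min}\le\mu_-/2)\le d_1e^{-\mu_-/(8r)}$, and $\mathbb P(\lambda_{\max}\ge t\mu_+)\le d_1(e/t)^{t\mu_+/r}$ for $t\ge e$ (Chernoff).

## Supplement C: Proofs

Lemmas 2–8 concern the first $n$ points, where $\bar\alpha=nd/N$ converges to a limit in $(0,1)$. In particular, $n\asymp d^{M-1}$ and $N\asymp d^M$.

### C.1. Proof of Proposition 1 and Concentration Bounds

*Proof of Proposition 1.* In this proof, constants depend on $G_0$. Let $U_j$ be the $\delta$-ball about $\theta_j$, and set
$$\zeta_j=G(U_j)-\pi_j,\quad \beta_j=\int_{U_j}(\theta-\theta_j)\,dG,\quad \Gamma_j=\frac12\int_{U_j}(\theta-\theta_j)(\theta-\theta_j)^\top dG.$$
By Taylor's theorem, $p_G-p_{G_0}$ equals the sum in (2.1) up to $O(\delta\sum_j\operatorname{tr}\Gamma_j)$. By (SI+) and compactness, that sum has supremum norm at least $c\sum_j(|\zeta_j|+\operatorname{tr}\Gamma_j)\gtrsim W_2^2(G,G_0)$. Take $\delta$ small and use $h\gtrsim\|p_G-p_{G_0}\|_\infty$. ∎

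**Lemma 1.** Let $X$ and $X^{(j)}$ be matrix functions of $z_1,\dots,z_k$, with $X^{(j)}$ not depending on $z_j$. Suppose that $k$, the dimensions and the norms are polynomially bounded. Put $\Delta_j=X-X^{(j)}$. If, uniformly in $j$,
$$\|\Delta_j\|_{\rm op}\prec r,\qquad\|\mathbb E_j\Delta_j\Delta_j^\top\|_{\rm op}+\|\mathbb E_j\Delta_j^\top\Delta_j\|_{\rm op}\prec v$$
for deterministic $r,v\ge d^{-C}$, then $\|X-\mathbb EX\|_{\rm op}\prec r+\sqrt{kv}$.

*Proof.* The Doob increments of $X$ are $\mathbb E[\Delta_j-\mathbb E_j\Delta_j\mid z_1,\dots,z_j]$. Replace $\Delta_j$ by zero when its norm exceeds $d^\varepsilon r$. This gives a martingale with bounded increments, at a cost smaller in $L^1$ than any power of $d$. By operator convexity of $Y\mapsto YY^\top$, its quadratic variations are $O_\prec(kv)$. Apply Freedman's inequality. ∎

**Lemma 2.** The following hold uniformly on an overwhelming event.

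(a) $\sum_j\{F(z_j)^2+\|\nabla_{\mathbb S}F(z_j)\|^2\}\prec N\|F\|^2$ for $F\in\mathcal H$.

(b) $\sum_j\|\nabla_{\mathbb S}F(z_j)\|^2\gtrsim N\|F\|^2$ for $F\in\mathcal H_-$.

(c) $\sum_j(u^\top z_j)^4\lesssim n/d^2$ for $u\in\mathbb S$.

(d) For $1\le k\le M$, let $\psi_k\in\mathcal H_k$ represent $F\mapsto\sum_jF(z_j)$. The flattening of $\hat\psi_k$ with $s$ row slots, $0\le s\le k$, has operator norm $O_\prec(\sqrt{nd^{\max(s,k-s)}})$.

*Proof.* Parts (a)–(c) follow from Chernoff's inequalities. The summands have norms $O(N)$, $O(N/d)$ and $O(d^2)$ respectively, where for (c) we use evaluation on polynomials of degree at most two. The means have eigenvalues of order $N$, $N$ and $n$. Part (d) follows from Lemma 1, since the summands of $\psi_k$ are centered, have norm $O(d^{k/2})$ and have identity covariance. ∎

### C.2. The Minimum-Norm Interpolant

Define
$$J_zF=N^{-1/2}\{F(z)z+M^{-1/2}\nabla_{\mathbb S}F(z)\}\in\mathbb R^d,\qquad J_j=J_{z_j},\qquad b_j=N^{-1/2}z_j.$$
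Until Section C.5, the domain of $J_z$ is $\mathcal H_M$. By invariance and B.1,
$$\|J_zJ_z^*-I\|_{\rm op}\lesssim d^{-1},\qquad\mathbb E J_z^*J_z=\frac{d+M-1}{N}I.\tag{S.1}$$
Let $Q$ be the orthogonal projection onto $\bigcap_{j\le n}\ker J_j$.

**Lemma 3.** On an overwhelming event, $F\mapsto(J_jF)_{j\le n}$ is onto. For deterministic contractions $A_1,A_2$ from $\mathcal H_M$ into spaces of dimension at most $d^2$,
$$\|A_1\{Q-(1-\bar\alpha)I\}A_2^*\|_{\rm op}\prec d^{-1/2}.$$

*Proof.* We use a multiscale argument, as in proofs of local laws (Benaych-Georges and Knowles, 2016). For $k\le n$, let $R_\eta=\eta(\eta+\sum_{j\le k}J_j^*J_j)^{-1}$. By invariance and a rank count, $\mathbb ER_\eta=r_\eta I$ with $r_\eta\ge1-\bar\alpha$. Writing $R'=R_\eta^{(j)}$, Woodbury's identity gives
$$R_\eta-R'=-R'J_j^*S_j^{-1}J_jR',\qquad S_j=\eta+J_jR'J_j^*.$$

Suppose that $S_j\succeq sI$ for all $j$ on an overwhelming event. By (S.1) and B.2, $\|J_jR'A_i^*\|^2\prec d^3/N\lesssim1/d$. Hence $\Delta_j=A_1(R_\eta-R')A_2^*$ has operator norm $O_\prec(1/(sd))$, and
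$$\Delta_j\Delta_j^*\preceq s^{-2}d^{-1+o(1)}A_1R'J_j^*J_jR'A_1^*.$$
The analogous bound holds for $\Delta_j^*\Delta_j$. Lemma 1 with $v=s^{-2}/N$ yields
$$\|A_1(R_\eta-r_\eta I)A_2^*\|_{\rm op}\prec s^{-1}d^{-1/2}.\tag{S.2}$$

We claim that, for each fixed $l\geq 0$ and $\eta=d^{-l/4}$, an independent $z$ satisfies $J_zR_\eta J_z^*\succeq\frac12(1-\bar\alpha)I$ on an overwhelming event, uniformly in $k\le n$. For $l=0$, use (S.2) with $s=1$ and $A_1=A_2=J_z/2$. Since $R_{d^{-1/4}\eta}\succeq d^{-1/4}R_\eta$, the claim at $l$ permits $s\asymp d^{-1/4}$ at $l+1$. Then (S.2) proves the claim at $l+1$. It follows that (S.2) holds with $s\asymp1$ at $\eta=d^{-3M}$.

Take $k=n$ and let $\Sigma=(J_iJ_j^*)_{i,j}$. The diagonal blocks of $(\eta+\Sigma)^{-1}$ are the $S_j^{-1}$, so its trace is $O(N)$. Therefore $\lambda_{\min}(\Sigma)\gtrsim1/N$. This gives surjectivity and $\|R_\eta-Q\|_{\rm op}\lesssim N\eta$. Taking traces shows that $r_\eta=1-\bar\alpha+O(d^{-2M})$, which completes the proof. ∎

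Let $T=\sum_jJ_j^*c_j$ be the element of least norm satisfying $J_jT=b_j$ for all $j\le n$. Thus $T(z_j)=1$ and $\nabla_{\mathbb S}T(z_j)=0$.

**Lemma 4.** We have $d\|T\|^2=\bar\alpha/(1-\bar\alpha)+O_\prec(d^{-1/2})$. Moreover,
$$T-T^{(j)}=Q^{(j)}J_j^*c_j,\qquad c_j=\frac{b_j-J_jT^{(j)}}{1-\bar\alpha}+\epsilon_j,\tag{S.3}$$
where $\|c_j\|\prec N^{-1/2}$ and $\|\epsilon_j\|\prec(dN)^{-1/2}$.

*Proof.* Minimality gives $T^{(j)}=(I-Q^{(j)})T$, and hence the first identity in (S.3). Applying $J_j$ gives $J_jQ^{(j)}J_j^*c_j=b_j-J_jT^{(j)}$. By Lemma 3, $\|\epsilon_j\|\prec d^{-1/2}\|b_j-J_jT^{(j)}\|$. Independence and B.2 give $|T^{(j)}(z_j)|\prec\|T\|$ and $\|J_jT^{(j)}\|\prec\sqrt{d/N}\|T\|$. Therefore
$$\|T\|^2=\sum_j\langle b_j,c_j\rangle=\frac{\bar\alpha}{d}\Big\{\frac1{1-\bar\alpha}+O_\prec\big(d^{-1/2}+\|T\|\big)\Big\}.$$
This implies $\|T\|\prec d^{-1/2}$, and then all the claims. ∎

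From now on, we set $T=0$ on the negligible event that no solution of norm at most one exists, and do likewise when points are left out. Let $\tau_s$ be the operator norm of the flattening of $\hat T$ with $s$ row slots, and let $\tau=\max_{0<s<M}\tau_s$. With $P$ ranging over tuples of indices, define the matrices
$$C^0_{a,b}=\sum_P\hat T_{aP}\hat T_{bP},\qquad C^1_{(a,j),(b,i)}=\sum_P\hat T_{aiP}\hat T_{bjP},$$
and put $\sigma^2=m!\,\bar\alpha/\{(1-\bar\alpha)d^2\}$.

**Lemma 5.** We have $\tau\prec d^{-1}$, and $\tau_s\prec d^{-3/2}$ for $2\le s\le M-2$. For a deterministic $\gamma=O(d^{-3})$,
$$\|m!\,C^0-\sigma^2I\|_{\rm op}+\|C^1-\gamma(\delta_{aj}\delta_{bi})\|_{\rm op}\prec d^{-5/2}.$$

*Proof.* Suppose that $\tau\prec t$ for a deterministic $t\ge1/d$. By Lemma 4, this holds with $t=d^{-1/2}$. Put $\Delta=T-T^{(l)}$. Since $\|\Delta\|\prec N^{-1/2}$, the bound $t$ also applies to the flattenings of $T^{(l)}$.

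*Step 1: The covariance of $\Delta$.* We show that, uniformly over unit $\phi\in\mathcal H_M$,
$$\mathbb E_l\langle\phi,\Delta\rangle^2\prec v:=d^2t^2/N^2.\tag{S.4}$$
Let $\chi=Q^{(l)}\phi$ and $T'=T^{(l)}$. Then $\chi\perp T'$ and $\langle\phi,\Delta\rangle=\langle J_l\chi,c_l\rangle$. By (S.1), the term $\epsilon_l$ contributes $O_\prec(N^{-2})$ to (S.4). For the other term,
$$N\langle J_l\chi,b_l-J_lT'\rangle=\{\chi+(M-1)\chi T'-M^{-1}\nabla\chi^\top\nabla T'\}(z_l).$$
The first two functions have $L^2$ norm $O(1)$ by B.2. By homogeneity and Wick's formula,
$$\|\nabla\chi^\top\nabla T'\|\lesssim d\sum_{r=1}^M\|\hat\chi\otimes_r\hat T'\|,$$
where $\otimes_r$ contracts $r$ slots. The term $r=M$ vanishes by orthogonality, and the others are $O_\prec(t)$. This proves (S.4).

*Step 2: The middle flattenings.* Invariance gives $\mathbb ET=0$. By (S.4) and Lemma 1, for $2\le s\le M-2$,
$$\tau_s\prec N^{-1/2}+\sqrt{nvd^{M-2}}\lesssim td^{-1/2}.\tag{S.5}$$

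*Step 3: The matrices $C^0$ and $C^1$.* Removing $z_l$ changes each by a term quadratic in $\Delta$, of norm $O_\prec(1/N)$, and by two linear terms, of norm $O_\prec(tN^{-1/2})$. Consider the linear term $X_{(a,j),(b,i)}=\sum_P\hat\Delta_{aiP}\hat T'_{bjP}$. For unit $y$, (S.4) gives
$$\mathbb E_l\|Xy\|^2\prec vd\sum_{j,i,P}\Big(\sum_b\hat T'_{bjP}y_{bi}\Big)^2\prec vdt^2.$$
The same calculation applies to $X^\top$, which is the other linear term. For $C^0$, the two corresponding bounds are $vdt^2$ and $v\|T'\|^2\prec vdt^2$. Since $M\ge4$, Lemma 1 gives, for $i=0,1$,
$$\|C^i-\mathbb EC^i\|_{\rm op}\prec tN^{-1/2}+t\sqrt{nvd}+\sqrt n/N\lesssim t^2d^{-1/2}.\tag{S.6}$$

*Step 4: Iteration.* We have $\mathbb EC^0=d^{-1}\mathbb E\|T\|^2I$ and $\tau_1^2=\tau_{M-1}^2=\|C^0\|_{\rm op}$. Thus (S.5) and (S.6) give $\tau\prec d^{-1}+td^{-1/4}$. After two iterations, we may take $t=1/d$ in (S.5) and (S.6).

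Finally, invariance on traceless symmetric matrices shows that
$$\mathbb EC^1=\gamma(\delta_{aj}\delta_{bi}+\delta_{ab}\delta_{ij}-2d^{-1}\delta_{ai}\delta_{bj}),\qquad\gamma=\frac{\mathbb E\|T\|^2}{2\dim\mathcal H_2}.$$
With rows $(a,j)$ and columns $(b,i)$, the last two terms are multiples of permutation matrices. They have operator norm $O(d^{-3})$. ∎

### C.3. The Hessian at an Independent Point

Fix $T$ satisfying Lemmas 4 and 5. Let $g\sim N(0,I_d)$ be independent of it, and put $H=\sigma^{-1}\hat T[g^m]$. With $\lambda=M(M-1)\nu_Md^{-m/2}\asymp d$,
$$\nabla^2T(g/\sqrt d)=\lambda\sigma H,\qquad\lambda\sigma\to\omega:=\lim\sqrt{\frac{M(M-1)\bar\alpha}{1-\bar\alpha}}.\tag{S.7}$$
Note that $2\omega-M$ has the sign of $\lim\bar\alpha-\alpha_M$.

We adapt the creation-operator model of the semicircle law (Voiculescu et al., 1992). For related bounds on matrix chaoses through flattenings, see Bandeira et al. (2025). On Gaussian $L^2$, let $\partial_i^*=g_i-\partial_i$, so that $\partial_i\partial_j^*-\partial_j^*\partial_i=\delta_{ij}$. Given an array $X$ indexed by tuples $I,J$ of bounded lengths, define an operator on polynomial vector fields by
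$$(\operatorname{Op}(X)u)_a=\sum_{b,I,J}X_{(a,I),(b,J)}\partial_I^*\partial_Ju_b.$$
Then $\langle w,\operatorname{Op}(X)u\rangle=\sum X_{(a,I),(b,J)}\langle\partial_Iw_a,\partial_Ju_b\rangle$. Also $\sum_J\|\partial_Ju\|_{L^2}^2\le(\deg u)^{|J|}\|u\|_{L^2}^2$. Hence
$$\|\operatorname{Op}(X)u\|_{L^2}\prec\|X\|_{\rm op}\|u\|_{L^2}\quad\text{whenever }\deg u=O(\log^2d).\tag{S.8}$$

Let $U_0=1$, $U_1(t)=t$ and $U_{k+1}=tU_k-U_{k-1}$. These polynomials are orthonormal for the semicircle law on $[-2,2]$.

**Lemma 6.** (i) For $z$ uniform on $\mathbb S$ and any $\varepsilon>0$, the event $\|P_z\nabla^2T(z)P_z\|_{\rm op}\le2\omega+\varepsilon$ is overwhelming.

(ii) For fixed $k$, we have $\|U_k(H)\|_{L^2}\prec\sqrt d$ and $U_k(H)=Y_k+E_k$. Here $Y_k$ has entries in the Wiener chaos of order $mk$, and $\|E_k\|_{L^2}\prec1$.

*Proof.* Write $\approx$ for equality up to an operator of norm $O_\prec(d^{-1/2})$ on polynomials of degree $O(\log^2d)$. For a vector field $u$ and a scalar polynomial $\phi$, define
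$$(L^*u)_a=\sigma^{-1}\sum_{b,I}\hat T_{abI}\partial_I^*u_b,\qquad(D\phi)_a=d^{-1/2}\partial_a^*\phi.$$
On such polynomials, these operators and their adjoints have norm $O_\prec(1)$.

Substitute $g_i=\partial_i+\partial_i^*$ in $H$. No commutator terms arise, because $\hat T$ is traceless. Terms containing both $\partial$ and $\partial^*$ involve only middle flattenings. By Lemma 5 and (S.8), multiplication by $H$ therefore satisfies
$$H\approx L+L^*.\tag{S.9}$$
Next, the commutation relation gives
$$(LL^*)_{ab}=\sigma^{-2}\sum_{q=0}^m\binom mq^2(m-q)!\sum_{|I|=|J|=q}\sum_P\hat T_{aIP}\hat T_{bJP}\,\partial_J^*\partial_I.$$
For $q\ge2$, the array with rows $(a,J)$ and columns $(b,I)$ has operator norm at most $\tau_q^2$. To see this, contract $I$ first and $(b,P)$ second. The terms $q=0,1$ involve $C^0,C^1$. Lemma 5 now gives, for some $\gamma'=O(1)$,
$$LL^*\approx I+\gamma'DD^*.\tag{S.10}$$
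By tracelessness again, $D^*L^*u=\sigma^{-1}d^{-1/2}\sum\hat T_{abI}\partial_I^*\partial_au_b$. The argument for (S.8) bounds this operator through $\tau_2$. Also $D^*D=I+d^{-1}\sum_a\partial_a^*\partial_a$. Thus
$$D^*L^*\approx0,\qquad D^*D\approx I.\tag{S.11}$$

For (i), let $\Pi=I-gg^\top/d$. Multiplication by $g/\sqrt d$ is $D+d^{-1/2}\nabla\approx D$, so $\Pi\approx I-DD^*$ and $\Pi D\approx0$. By (S.10) and (S.11),
$$\Pi LL^*\Pi\approx I-DD^*\preceq I.$$
Together with (S.9), this shows that multiplication by $\Pi H\Pi$ has norm at most $2+o(1)$ in degree $O(\log^2d)$. For $\ell=\lceil\log^2d\rceil$ and the standard basis $(e_a)$,
$$\mathbb E\operatorname{tr}(\Pi H\Pi)^{2\ell}=\sum_a\|(\Pi H\Pi)^\ell e_a\|_{L^2}^2\le d(2+o(1))^{2\ell}.$$
Take $z=g/\|g\|$ and note that $\Pi P_z=P_z$. Markov's inequality, (S.7) and the concentration of $\|g\|$ prove (i).

For (ii), both $L$ and $D^*$ annihilate $e_a$. By (S.9)–(S.11), for $k\ge1$,
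$$H(L^*)^ke_a=(L^*)^{k+1}e_a+(L^*)^{k-1}e_a+O_\prec(d^{-1/2})\quad\text{in }L^2,$$
and $He_a=L^*e_a$. Induction gives $U_k(H)e_a=(L^*)^ke_a+O_\prec(d^{-1/2})$. Sum the squared norms over $a$. ∎

### C.4. Proof of Theorem 1

Take $n=K$.

(i) It suffices to interpolate arbitrary values and Euclidean gradients at the $z_j$. Consider $F=F_{M-1}+F_M$, for which $MF-x^\top\nabla F=F_{M-1}$. For large $d$, we have $K\le\dim\mathcal H_{M-1}$. Since a nonzero harmonic vanishes on a null set, the values $F_{M-1}(z_j)$ can almost surely be prescribed freely. Choose them to match the required values of $MF-x^\top\nabla F$. By Lemma 3 and Euler's identity, we may then choose $F_M$ to match the gradients. The values of $F$ match as well.

(ii) Let $V_zF=P_z\nabla^2F(z)P_z$, a map of norm $O(\sqrt N)$ on $\mathcal H_M$. We first bound $V_zJ_z^*c$.

If $c\perp z$, then $V_zJ_z^*c=0$. Indeed, the orthogonal map fixing $z$ and negating $z^\perp$ negates $J_z^*c$ and leaves $V_z$ unchanged. If $c=z$, invariance shows that $V_zJ_z^*z$ is a multiple of $P_z$. By harmonicity, its trace is $-M(M-1)(J_z^*z)(z)=O(\sqrt N)$. Hence $\|V_zJ_z^*c\|_{\rm op}\lesssim\sqrt N\|c\|/d$ for all $c$.

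Now apply Lemma 3 to $Q^{(j)}$, conditionally on $z_j$. With (S.3), this gives $\|V_{z_j}(T-T^{(j)})\|_{\rm op}\prec d^{-1/2}$. Apply Lemma 6(i) to $T^{(j)}$ and take a union bound. Since $2\omega<M$, on an overwhelming event $\|V_{z_j}T\|_{\rm op}<M$ for all $j$.

Consider the polynomial
$$q(x)=1+\tfrac M2(\|x\|^2-1)-T(x)+C(\|x\|^2-1)^2,$$
whose degree is at most $M$. It vanishes together with its gradient at every $z_j$. Its Hessian there is $MI-\nabla^2T(z_j)+8Cz_jz_j^\top$, which is positive definite for large $C$. Testing (2.1) on $q$ forces every $\Gamma_j$ to vanish, and part (i) completes the proof. ∎

*Proof of Remark (III).* By homogeneity, part (i) applies at the points $r_jz_j$. For even $M$, the polynomial $q_0=\|x\|^M-T$ has a double zero at $r_jz_j$, with positive semidefinite Hessian whose kernel is $\mathbb Rz_j$. By (i), some $q_1=1+F_{M-1}+F_M$ has double zeros at all these points. Along rays, $(r\partial_r-M)(r\partial_r-M+1)q_1=M(M-1)$, so the radial second derivatives of $q_1$ at its double zeros are positive. Use $q=q_0+\varepsilon q_1$ with $\varepsilon$ small. ∎

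### C.5. Proof of Theorem 2

Choose $n$ with $\alpha_M<\lim\bar\alpha<\min(\alpha,1)$. Then $2\omega>M$ and $K-n\asymp d^{M-1}$.

Let $\mathcal L$ be the space of $F\in\mathcal H$ which take a common value $a(F)$ and have zero spherical gradient at $z_1,\dots,z_n$. We show that every element of $\mathcal L$ substantially violates the second-order condition at a new point. The remaining $K-n$ points will then exclude all of them at once.

At $z_1,\dots,z_n$, the spherical gradients of $F_-$ and $F_M$ cancel. Lemma 2(a,b) therefore gives, uniformly on $\mathcal L$,
$$\|F\|\prec\|F_M\|,\qquad|a(F)|\prec\sqrt d\|F\|.\tag{S.12}$$

**Lemma 7.** With probability tending to one, every $F\in\mathcal L$ satisfies
$$\big|\langle T,F_M\rangle-a(F)\|T\|^2\big|\le d^{-1+o(1)}\|F\|.$$

*Proof.* Extend $J_z$ to $\mathcal H$ by the same formula. Since $J_jF=a(F)b_j$, the difference equals $-\sum_j\langle c_j,J_jF_-\rangle$. Insert (S.3). The terms $\epsilon_j$ contribute $O_\prec(\|F\|/d)$, by Cauchy–Schwarz and Lemma 2(a). So does $\sum_j\langle b_j,J_jF_-\rangle=N^{-1}\sum_{k<M}\langle\psi_k,F_k\rangle$, by Lemma 2(d).

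It remains to bound $\sum_jX_j$, where $X_j=(J_j^*J_jT^{(j)})_-$. By B.1, $\mathbb E_jX_j=0$, and $J_j$ has norm $O(d^{-1/2})$ on $\mathcal H_-$. Let $X_j^{(i)}$ be defined with $z_i$ also left out. By (S.1) and Lemma 4,
$$\mathbb E\|X_j\|^2\prec(dN)^{-1},\qquad\mathbb E\|X_j-X_j^{(i)}\|^2\prec N^{-2}.$$
For $i\ne j$, conditional centering gives $\mathbb E\langle X_i,X_j\rangle=\mathbb E\langle X_i-X_i^{(j)},X_j-X_j^{(i)}\rangle$. Thus
$$\mathbb E\Big\|\sum_jX_j\Big\|^2\prec \frac{n}{dN}+\frac{n^2}{N^2}\lesssim d^{-2}.$$
Apply Markov's inequality. ∎

Fix $z_1,\dots,z_n$ satisfying all the preceding bounds. For $F\in\mathcal L$, put $Z=\nabla^2F(g/\sqrt d)$. This matrix is traceless and has mean $\nabla^2F_2$. Its top chaos is $\lambda\hat F_M[g^m]$, and $\|Z\|_{L^2}\lesssim d\|F\|$. Let $\kappa=3^{-M}/8$.

**Lemma 8.** Uniformly on $\mathcal L$, we have $\|Z_+\|_{L^2}\ge d^{1/2+3\kappa-o(1)}\|F\|$.

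*Proof. Step 1: Test tensors.* Call a tensor $X$ of order $M$ *admissible* if every flattening which separates its first two slots has operator norm at most one. For such $X$, let $Y_{ab}=\sum_IX_{abI}\partial_I^*1$.

By Wick's formula, multiplication by $Y$ is a sum of $2^m$ operators of the form in (S.8), each given by one of these flattenings. The same is true of $Y^\top$. Bounding $\mathbb E\operatorname{tr}(Y^\top Y)^\ell$ as in Lemma 6 gives $\mathbb E\|Y\|_{\rm op}^2\prec1$.

Now $\mathbb E\langle Y,Z\rangle=m!\,\lambda\langle X,\hat F_M\rangle$. Since $Z$ is traceless, its nuclear norm is $2\operatorname{tr}Z_+\le2\sqrt d\|Z_+\|$. Consequently
$$\|Z_+\|_{L^2}\ge d^{1/2-o(1)}|\langle X,\hat F_M\rangle|.\tag{S.13}$$

*Step 2: The case $\|\nabla^2F_2\|_{\rm op}\ge d^{3/4}\|F\|$.* Choose a unit $u$ with $|\partial_u^2F_2|\ge d^{3/4}\|F\|$. Expanding the identity $\sum_j(u^\top z_j)\,u^\top\nabla_{\mathbb S}F(z_j)=0$ by B.1 gives
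$$0=\sum_{k=1}^Mk\langle\hat F_k[u],\hat\psi_k[u]\rangle+\sum_{k=2}^M\frac{\sum_j\partial_u^2F_k(z_j)}{d+2k-4}-\sum_j(u^\top z_j)^2\sum_{k=1}^MkF_k(z_j).$$
By Lemma 2(d), the terms $k<M$ of the first sum and $k>2$ of the second are $O_\prec(nd^{-1/2}\|F\|)$. The last sum obeys the same bound, by Cauchy–Schwarz and Lemma 2(a,c). The term $k=2$ of the second sum has modulus at least $nd^{-1/4}\|F\|$. Hence
$$|\langle\hat F_M,\hat\psi_M[u]\otimes u\rangle|\gtrsim nd^{-1/4}\|F\|.$$

Consider a flattening of $\hat\psi_M[u]$ with both sides nonempty, and restore the contracted slot to its smaller side. As $M\ge4$, both sides then have at least two slots. By Lemma 2(d), its operator norm is $O_\prec(nd^{-1/2})$, uniformly in $u$. Rescale $\hat\psi_M[u]\otimes u$ to be admissible. Then (S.13) gives $\|Z_+\|_{L^2}\ge d^{3/4-o(1)}\|F\|$.

*Step 3: The case $\|\nabla^2F_2\|_{\rm op}<d^{3/4}\|F\|$.* We use the partition norms of Latała (2006). For a partition $\mathcal P$ of the $M$ slots, let $s(\mathcal P)$ be the maximum of $\langle\hat F_M,\bigotimes_{E\in\mathcal P}X_E\rangle$ over unit tensors $X_E$. Set $w_l=d^{\kappa3^l}$. Choose $\mathcal P$ to maximize $w_{|\mathcal P|}s(\mathcal P)$, and let $l=|\mathcal P|$. Comparison with the one-block partition gives $s(\mathcal P)\ge\|F_M\|/w_l$.

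Suppose that $l<M$. By symmetry, we may assume that one block $E$ contains the first two slots. The optimal $X_E$ is the contraction of $\hat F_M$ with the other factors, divided by $s(\mathcal P)$. If $\mathcal P'$ splits $E$ in two, the corresponding flattening of $X_E$ thus has operator norm at most
$$s(\mathcal P')/s(\mathcal P)\le w_l/w_{l+1}=w_l^{-2}.$$
All flattenings of the other factors have operator norm at most one. Therefore $X=w_l^2\bigotimes_{E'\in\mathcal P} X_{E'}$ is admissible, and $\langle X,\hat F_M\rangle\ge w_l\|F_M\|\ge d^{3\kappa}\|F_M\|$. Conclude by (S.12) and (S.13).

Suppose that $l=M$, so that $s(\mathcal P)\ge d^{-1/8}\|F_M\|$. Polarization in two slots gives a unit $u$ with $\|\hat F_M[u^2]\|\ge d^{-1/8}\|F_M\|$. The polynomial $\xi=u^\top Zu$ then has standard deviation at least $d^{7/8-o(1)}\|F\|$, while $|\mathbb E\xi|\le d^{3/4}\|F\|$. By B.2,
$$\mathbb E\|Z_+\|\ge\mathbb E\xi_+\ge\tfrac12\mathbb E|\xi-\mathbb E\xi|-|\mathbb E\xi|\ge d^{3/4}\|F\|.\qquad∎$$

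*Proof of Theorem 2. Step 1: A uniform violation.* Write $a=a(F)$. We claim that, uniformly on $\mathcal L$,
$$\|(Z-MaI)_+\|_{L^2}\ge d^{1/2+2\kappa-o(1)}\|F\|.\tag{S.14}$$
If $a\le d^{2\kappa}\|F\|$, this follows from Lemma 8, since the left side is at least $\|Z_+\|_{L^2}-M\sqrt d\max(a,0)$.

Suppose that $a>d^{2\kappa}\|F\|$. Since $2\omega>M$, there is a fixed nonnegative polynomial
$$p=1+\mu U_1+\sum_{k\ge2}\mu_kU_k\quad\text{with }\mu\omega>M.$$
Indeed, normalize $(2+t)^{2r}$ to have semicircle integral one; then $\mu\to2$ as $r\to\infty$. The entries of $Z$ have degree at most $m$, so Lemma 6(ii) gives
$$\mathbb E\operatorname{tr}p(H)=d+O_\prec(\sqrt d),\qquad\mathbb E\langle p(H),Z\rangle=\mu\,\mathbb E\langle H,Z\rangle+O_\prec(d\|F\|).$$
By Lemmas 4 and 7 and (S.7),
$$\mathbb E\langle H,Z\rangle=\frac{m!\,\lambda}{\sigma}\langle T,F_M\rangle=(\omega+o(1))ad+O_\prec(d\|F\|).$$
Since $p(H)\succeq0$, we obtain
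$$(\mu\omega-M+o(1))ad=\mathbb E\langle p(H),Z-MaI\rangle\le\|p(H)\|_{L^2}\|(Z-MaI)_+\|_{L^2}.$$
As $\|p(H)\|_{L^2}\prec\sqrt d$, this proves (S.14).

*Step 2: Passing to the sphere.* Define a linear map on $\mathcal L$ by
$$A_zF=P_z\nabla^2F(z)P_z+\Big\{\sum_{k<M}(M-k)F_k(z)-Ma(F)\Big\}P_z.$$
When $F(z)=a(F)$, this is the spherical Hessian of $F$ at $z$. By B.1 and (S.12), $\|A_zF\|^2\le\rho\|F\|^2$ for all $z$, with $\rho\asymp N$.

Take $z=g/\|g\|$. Then $\|A_zF-(Z-MaI)\|_{L^2}\prec\sqrt d\|F\|$. Indeed, each of the following changes has at most this size:

- Replacing $g/\sqrt d$ by $z$, because $\|g\|/\sqrt d=1+O(d^{-1/2})$ in every $L^q$.
- Inserting the projections, because $\nabla^2F(z)z=\sum_k(k-1)\nabla F_k(z)$.
- Adding the terms $F_k(z)P_z$.
- Replacing $aI$ by $aP_z$, by (S.12).

The map $X\mapsto\|X_+\|$ is 1-Lipschitz. Hence, for large $d$,
$$\mathbb E\|(A_zF)_+\|^2\ge d^{1+2\kappa}\|F\|^2\quad\text{for all }F\in\mathcal L.\tag{S.15}$$

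*Step 3: The remaining points.* We use a randomized Kaczmarz iteration for inequalities (Leventhal and Lewis, 2010). Let $(\phi_i)$ be an orthonormal basis of $\mathcal L$. Starting from $\Phi_n=\pm\phi_i$, set
$$\Phi_j=\Phi_{j-1}-\rho^{-1}A_{z_j}^*(A_{z_j}\Phi_{j-1})_+,\qquad n<j\le K.$$
Expanding the square gives $\|\Phi_j\|^2\le\|\Phi_{j-1}\|^2-\rho^{-1}\|(A_{z_j}\Phi_{j-1})_+\|^2$. By (S.15) and independence,
$$\mathbb E\|\Phi_K\|^2\le(1-d^{1+2\kappa}/\rho)^{K-n}\le\exp(-cd^{2\kappa}).$$
There are $O(N)$ starting vectors. With probability tending to one, the sum $S$ of $\|\Phi_K\|^2$ over all of them is therefore less than one.

Suppose that $F\in\mathcal L$ satisfies $A_{z_j}F\preceq0$ for all $n<j\le K$. Then $\langle F,\Phi_j\rangle$ is nondecreasing in $j$, so $\langle F,\pm\phi_i\rangle\le\|F\|\|\Phi_K\|$. Choose the sign making the left side nonnegative, square, and sum over $i$. This gives $\|F\|^2\le S\|F\|^2$, and hence $F=0$.

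A polynomial as in part (i) restricts to $\mathbb S$ as $a-F$, where $F\in\mathcal L$, $a=a(F)$, and $A_{z_j}F\preceq0$ for every $j$. Thus $F=0$ and $a=0$, which proves (i).

*Step 4: Equivalent mixing measures.* Let $\mathcal V$ be the space of polynomials of degree at most $M$ restricted to $\mathbb S$. Let $E$ be a union of small open caps about the $z_j$, with the centers removed. The evaluations at points of $E$ generate a convex cone in $\mathcal V^*$.

Suppose that $q\mapsto\sum_j\pi_jq(z_j)$ lies outside this cone. Separation gives a nonzero $q\in\mathcal V$ with $q\ge0$ on $E$ and $\sum_j\pi_jq(z_j)\le0$. By continuity, $q$ vanishes and has a local minimum at every $z_j$, contradicting (i).

By Carathéodory's theorem, the functional is therefore a nonnegative combination of at most $\dim\mathcal V\le\binom{M+d}{M}$ evaluations in $E$. The coefficients sum to one, since $1\in\mathcal V$. Mapping these points into $\Theta$ gives the measure $G$ of part (ii). ∎

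## References

- Alexander, J. and Hirschowitz, A. (1995). Polynomial interpolation in several variables. *J. Algebraic Geom.* 4.
- Auffinger, A., Ben Arous, G. and Černý, J. (2013). Random matrices and complexity of spin glasses. *Comm. Pure Appl. Math.* 66.
- Bandeira, A., Lucca, K., Nizić-Nikolac, P. and van Handel, R. (2025). Matrix chaos inequalities and chaos of combinatorial type. *STOC*.
- Beckner, W. (1992). Sobolev inequalities, the Poisson semigroup, and analysis on the sphere. *Proc. Natl. Acad. Sci.* 89.
- Benaych-Georges, F. and Knowles, A. (2016). Lectures on the local semicircle law for Wigner matrices. arXiv:1601.04055.
- Chen, J. (1995). Optimal rate of convergence for finite mixture models. *Ann. Statist.* 23.
- Chiantini, L., Ottaviani, G. and Vannieuwenhoven, N. (2017). On generic identifiability of symmetric tensors of subgeneric rank. *Trans. Amer. Math. Soc.* 369.
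- Dacunha-Castelle, D. and Gassiat, E. (1999). Testing the order of a model using locally conic parametrization. *Ann. Statist.* 27.
- Do, D., Chakraborty, S., Terhorst, J. and Nguyen, X. (2025). Dirichlet moment tensors and the correspondence between admixture and mixture of product models. arXiv:2509.25441.
- Duval, V. and Peyré, G. (2015). Exact support recovery for sparse spikes deconvolution. *Found. Comput. Math.* 15.
- Ho, N. and Nguyen, X. (2016). On strong identifiability and convergence rates of parameter estimation in finite mixtures. *Electron. J. Stat.* 10.
- Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.
- Kivva, B. and Potechin, A. (2020). Exact nuclear norm, completion and decomposition for random overcomplete tensors via degree-4 SOS. arXiv:2011.09416.
- Latała, R. (2006). Estimates of moments and tails of Gaussian chaoses. *Ann. Probab.* 34.
- Leventhal, D. and Lewis, A. (2010). Randomized methods for linear constraints: convergence rates and conditioning. *Math. Oper. Res.* 35.
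- Li, Q., Prater, A., Shen, L. and Tang, G. (2015). Overcomplete tensor decomposition via convex optimization. *IEEE CAMSAP*.
- Manole, T. and Khalili, A. (2021). Estimating the number of components in finite mixture models via the Group-Sort-Fuse procedure. *Ann. Statist.* 49, 3043–3069.
- Nguyen, X. (2013). Convergence of latent mixing measures in finite and infinite mixture models. *Ann. Statist.* 41.
- Rousseau, J. and Mengersen, K. (2011). Asymptotic behaviour of the posterior distribution in overfitted mixture models. *J. R. Stat. Soc. B* 73.
- Stein, E. and Weiss, G. (1971). *Introduction to Fourier Analysis on Euclidean Spaces*. Princeton University Press.
- Teicher, H. (1963). Identifiability of finite mixtures. *Ann. Math. Statist.* 34.
- Tropp, J. (2011). Freedman's inequality for matrix martingales. *Electron. Commun. Probab.* 16.
- Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.
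- Vandermeulen, R. and Scott, C. (2019). An operator theoretic approach to nonparametric mixture models. *Ann. Statist.* 47.
- Voiculescu, D., Dykema, K. and Nica, A. (1992). *Free Random Variables*. American Mathematical Society.
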